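# Tight Bounds on Markov Network Representations of Correlated Equilibria in Graphical Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The representation theorem of Kakade, Kearns, Langford and Ortiz states that every correlated equilibrium of a graphical game is payoff equivalent to one that factors over the neighborhoods of the graph. We show that this holds exactly on dually chordal graphs, and fails already on the four-cycle. Our first main result is the optimal replacement for general graphs. With $n$ players and neighborhoods of size at most $d$, every correlated equilibrium is payoff equivalent to one that factors into potentials on $O(d\sqrt{n\log n})$ players. This bound is tight up to a constant factor whenever $4\le d\le n^{1/2-\varepsilon}$. Our second main result computes an exact correlated equilibrium as a Markov network, on any graph, in quasi-polynomial time and size, where triangulation requires exponential size.

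**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Correlated Equilibria, Graphical Games, Markov Networks, Lower Bounds

## 1. INTRODUCTION

In a graphical game, each player's payoff depends on only a few other players. A correlated equilibrium (CE) [Aumann(1974)] of such a game may nevertheless couple all of the players at once. It is natural to ask how much of this coupling is needed to achieve the equilibrium's payoffs. Markov networks make the question precise: we write the distribution as a product of potentials, and measure the *order* of the product, which is the largest number of players in one potential.

The CE Representation Theorem of [Kakade et al.(2003)] (see also [Kearns(2007)]) asserts that one potential per neighborhood always suffices. As stated, that theorem is false. Its proof maximizes entropy subject to the neighborhood marginals, and assumes that Lagrange multipliers exist. On the boundary of the set of feasible marginals they need not. It is known that a limit of Markov networks need not factor [Geiger et al.(2006)]. We show that the payoffs of a game can force this outcome, so that no other choice of equilibrium repairs it, and we identify the graphs on which this happens. The results of Kakade et al. for trees are unaffected.

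To our knowledge, the best valid bound on the order for general graphs comes from triangulation, and it is linear in the number $n$ of players even on cubic expanders. Other work on compact equilibria bounds the size of the support [Germano and Lugosi(2007)] [Soleymani et al.(2026)], or studies the single CE of maximum entropy [Ortiz et al.(2007)]. Small support does not imply small order: the uniform distribution on the $n$ unit vectors has order $n$.

Our first main result determines the worst-case order. If neighborhoods have at most $d$ players, then order $O(d\sqrt{n\log n})$ represents every CE up to payoff equivalence, and the representation can be found in polynomial time from an explicitly listed CE. A matching lower bound holds for $4\le d\le n^{1/2-\varepsilon}$, however the potentials are placed. For bounded degree, the worst-case size of the potential tables is therefore $2^{\Theta(\sqrt{n\log n})}$.

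Our second main result concerns finding an equilibrium. The algorithm of [Kakade et al.(2003)] returns a Markov network, and is polynomial on trees but exponential in general. Later algorithms find a CE on any graph in polynomial time [Papadimitriou and Roughgarden(2008)] [Jiang and Leyton-Brown(2015)], but they return mixtures with no bound on the order. A Nash equilibrium has order one, but is PPAD-hard to find [Daskalakis et al.(2009)]. On every graph, we compute an exact CE of order $O(n^\varepsilon)$ in polynomial time, and one of order $O(\log^2 n)$ in quasi-polynomial time.

## 2. BACKGROUND AND PRELIMINARIES

### 2.1 Graphical Games and Their Equilibria

The players are $V=\{1,\dots,n\}$. As in [Kakade et al.(2003)], each has actions $\{0,1\}$. For a joint action $a$, we write $a_W$ for its restriction to $W\subseteq V$, and $a[i:s]$ for $a$ with coordinate $i$ set to $s$.

A *graphical game* consists of an undirected graph $G$ on $V$ and payoff tables $M_i$. The payoff $M_i(a)$ depends only on the *neighborhood* $N(i)$, which consists of $i$ and the vertices adjacent to it. Throughout, $d$ is an upper bound on $|N(i)|$. Put

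$$\gamma_i(a)=M_i(a[i:1])-M_i(a[i:0]),\qquad r_{i,1}(a)=a_i\gamma_i(a),\qquad r_{i,0}(a)=(a_i-1)\gamma_i(a).$$

Note that $\gamma_i$ does not depend on $a_i$.

DEFINITION 1. *A distribution $P$ on $\{0,1\}^n$ is a* correlated equilibrium *if $\mathbf E_P[r_{i,s}]\ge0$ for all $i$ and $s$. It is* strict *if all $2n$ inequalities are strict. We write $P\equiv_{EP}Q$ if $\mathbf E_P[M_i]=\mathbf E_Q[M_i]$ for all $i$.*

We collect these statistics into a vector

$$\phi(a)=\big(M_i(a),r_{i,0}(a),r_{i,1}(a)\big)_{i\in V}\in\mathbb R^{3n}.$$

If $P$ is a CE and $\mathbf E_Q[\phi]=\mathbf E_P[\phi]$, then $Q$ is a CE and $Q\equiv_{EP}P$.

### 2.2 Markov Networks and Supports

DEFINITION 2. *A distribution $Q$ is a* Markov network *with* scopes *$\mathcal W$, a list of subsets of $V$, if*
$$Q(a)\propto\prod_{W\in\mathcal W}\psi_W(a_W)$$
*for nonnegative potentials $\psi_W$. Its* order *is $\max_W|W|$, and its* table size *is $\sum_W2^{|W|}$. It is* local *if every scope is contained in a neighborhood.*

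For $T\subseteq\{0,1\}^n$, let $T_W=\{a_W:a\in T\}$. The *closure* of $T$ is

$$\mathrm{cl}_{\mathcal W}(T)=\{z\in\{0,1\}^n: z_W\in T_W\text{ for all }W\in\mathcal W\}.$$

It contains $T$, and it can only shrink when scopes are added. The following observation is Lemma 1 of [Geiger et al.(2006)].

LEMMA 1. *If a Markov network has scopes $\mathcal W$ and support $T$, then $\mathrm{cl}_{\mathcal W}(T)=T$.*

PROOF. Each $\psi_W$ is positive on $T_W$, so the product is positive on the closure. □

In statements about running time, payoffs are rational, and a distribution is given by listing its support and its rational probabilities. A potential is given by a default value and a list of exceptions. Each value may be written as a product of integer powers of rationals, with exponents in binary.

We also need a form of Carathéodory's theorem that preserves affine hulls. The proof is standard and appears in the appendix.

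LEMMA 2. *(Compression) Let $P$ have support $T$, let $F:T\to\mathbb R^D$, and let $\mathbf E_P[F]$ satisfy a given system of linear equations and weak inequalities. Then there is a distribution $P'$ with support $T'\subseteq T$ such that $\mathbf E_{P'}[F]$ satisfies the system, $|T'|\le2D+1$, and $\mathrm{aff}\,F(T')=\mathrm{aff}\,F(T)$.*

*For rational data, $P'$ can be found in polynomial time. Its probabilities have bit length polynomial in $D$ and in the largest bit length of a number in $F(T)$ or in the system.*

## 3. LOW-ORDER CORRELATED EQUILIBRIA: REPRESENTATION

We first determine when local networks suffice. We then give a representation valid on all graphs, and show that it cannot be improved.

### 3.1 When Local Networks Suffice

Let $f(0)=0$, $f(1)=1$, and $f(t)=-1$ for $t\ge2$. On the four-cycle, pay each player $f$ of the number of ones in its neighborhood. (Payoffs can be rescaled to $[0,1]$ without affecting anything.) Consider the distribution that picks one player uniformly to play 1, while the others play 0. As the proof below shows, this is a CE, and it is the only distribution that pays every player $3/4$. Each neighborhood is sometimes all zero, yet the all-zero joint action never occurs. By Lemma 1, this CE is not a local Markov network.

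To generalize the example, let $G'$ join two players whenever they lie in a common neighborhood. The graph $G$ is *dually chordal* if $G'$ is chordal and every clique of $G'$ is contained in a neighborhood (see [Brandstädt et al.(1998)] for equivalent definitions). Kakade et al. observed that this condition is sufficient, so the new part of the next theorem is necessity. The two obstructions we use are the classical ones for extending marginals [Vorob'ev(1962)].

THEOREM 3. *(Characterization) The following are equivalent for a graph $G$:*

1. *For every game on $G$ and every CE $P$, there is a CE $Q\equiv_{EP}P$ that is a local Markov network.*
2. *$G$ is dually chordal.*

PROOF. Suppose $G$ is dually chordal. Since $G'$ is chordal, we can order the players so that the earlier $G'$-neighbors $B_j$ of each $j$ form a clique. Let $Q(a)=\prod_jP(a_j\mid a_{B_j})$, choosing undefined conditional distributions arbitrarily. Each $B_j\cup\{j\}$ is a clique, so $Q$ is local. A clique whose last vertex is $j$ lies in $B_j\cup\{j\}$, so by induction on $j$, $Q$ and $P$ have the same marginal on every clique. Neighborhoods are cliques, and hence $\mathbf E_Q[\phi]=\mathbf E_P[\phi]$.

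Now suppose $G$ is not dually chordal. We find a set $K$, partitioned into $m\ge3$ nonempty parts $K_1,\dots,K_m$, and distinct players $v_1,\dots,v_m$, such that:

- no neighborhood meets all the parts;
- $N(v_j)$ misses $K_j$ and contains exactly one vertex of every other part.

*Case 1: some clique of $G'$ lies in no neighborhood.* Let $K$ be a minimal such clique. It has at least three vertices, and we take its singletons as parts. By minimality, each $K\setminus K_j$ lies in some $N(v_j)$.

*Case 2: $G'$ has a chordless cycle $K$ of length at least four.* A neighborhood meets $K$ in at most one vertex, or in the two ends of one cycle edge. Every cycle edge lies in some player's neighborhood, and different edges require different players. Cut the cycle into three arcs $K_1,K_2,K_3$. Let $v_j$ be a player whose neighborhood contains the edge joining the two arcs other than $K_j$. For each edge inside an arc, choose a player whose neighborhood contains it, and call that player its *guard*.

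In both cases, give $v_j$ the reward $f\big(\sum_{u\in N(v_j)\cap K}a_u\big)$. Give a guard reward 1 if the ends of its edge agree, and 0 otherwise. All other rewards are 0. A player's payoff is its reward, minus its own action if it is outside $K$. Let $e^j$ be the indicator vector of $K_j$, and let $P$ be uniform on $e^1,\dots,e^m$.

We check that $P$ is a CE. Outside $K$, action 0 is dominant. Guards receive their maximum payoff, and members of $K$ without a reward are indifferent. A player $v_j\in K$ who is told to play 1 receives its maximum payoff. If told to play 0, it expects $(m-2)/(m-1)$ from obeying and $(3-m)/(m-1)\le0$ from deviating.

Let $Q\equiv_{EP}P$. Every guard has expected payoff 1, so under $Q$ the actions are almost surely constant on each part. For such joint actions, the rewards of $v_1,\dots,v_m$ sum to $m-1$ if exactly one part plays 1, and to 0 if none does. Otherwise some $v_j$ sees two ones, and the sum is at most $m-2$. Among these joint actions, total payoff is therefore maximized exactly at $e^1,\dots,e^m$, and $Q$ must be supported there. Player $v_j$ then expects $1-Q(e^j)$, which forces $Q=P$.

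Finally, every neighborhood misses some part, so the all-zero joint action agrees on that neighborhood with some $e^j$. By Lemma 1, $P$ is not local. □

### 3.2 A Representation for All Graphs

Lemma 1 tells us to look for an equivalent CE whose support is closed. We first show that a few scopes make the closure of a small set small.

LEMMA 4. *(Small Closure) Let $T\subseteq\{0,1\}^n$ satisfy $1\le|T|\le e^L$, where $L>0$. Let $k$ be a positive integer, put $p=L/k$, and let $\rho$ be an odd positive integer with $n(4p)^{\rho/2}<1$. In time polynomial in $n$ and $|T|^\rho$, we can compute a list $\mathcal W$ of at most $2n|T|^\rho$ scopes of size at most $k$, together with $U=\mathrm{cl}_{\mathcal W}(T)$, such that:*

1. *$|U|\le|T|^\rho$;*
2. *every $z\in U$ is at Hamming distance less than $pn$ from some member of $T$.*

PROOF. We test a prefix $z\in\{0,1\}^j$ as follows. Start with $W=\emptyset$ and $T'=T$. While $T'$ is nonempty and at least $p|T'|$ of its members disagree with $z$ at some one coordinate $i\le j$, add $i$ to $W$ and delete those members. There are at most $k$ steps, because $|T|(1-p)^k<|T|e^{-L}\le1$. If $T'$ becomes empty, then $z_W\notin T_W$, and we *reject* $z$ with scope $W$. Otherwise we *accept* $z$.

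Suppose $z$ is accepted. A uniform member of the final $T'$ disagrees with $z$ at each of the first $j$ coordinates with probability less than $p$. Some member therefore has fewer than $pn$ disagreements. Moreover, the majority of $\rho$ independent uniform members disagrees with $z$ at a given coordinate with probability at most $2^\rho p^{\rho/2}<1/n$. By a union bound, $z$ is the coordinatewise majority of the prefixes of some $\rho$ members of $T$. Hence at most $|T|^\rho$ prefixes of each length are accepted.

Starting from the empty prefix, test both one-bit extensions of every accepted prefix. Let $\mathcal W$ contain the scope of every rejection. No prefix of a member of $\mathrm{cl}_{\mathcal W}(T)$ is rejected in this process, so every member appears among the accepted strings of length $n$. We obtain $U$ by filtering those strings. □

Once the closure is small, assigning probabilities to it costs only logarithmic order. The halving argument below is familiar from recursive teaching [Doliwa et al.(2014)], and [Kahle(2010)] gives a related bound for limits of Markov networks.

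LEMMA 5. *(Factorization) Let $P$ have support $T$, let $U=\mathrm{cl}_{\mathcal W}(T)$, and let $F:U\to\mathbb R^D$ satisfy $F(U)\subseteq\mathrm{aff}\,F(T)$. Then there is a Markov network $Q$ with support $U$ and $\mathbf E_Q[F]=\mathbf E_P[F]$. Its scopes are $\mathcal W$ and $|U|$ further sets of size at most $\log_2|U|$. For rational data, it can be computed in polynomial time from $P$, $\mathcal W$, $U$ and $F$.*

PROOF. Let $\nu$ be uniform on $U$. By hypothesis there are real weights $\alpha(a)$, supported on $T$ and summing to 1, with $\sum_a\alpha(a)F(a)=\mathbf E_\nu[F]$. Choose $\eta>0$ with $\eta|\alpha(a)|\le P(a)$ on $T$. Then $Q=P+\eta(\nu-\alpha)$ is a distribution with support $U$ and the required mean.

In any nonempty set of joint actions, repeatedly pick a coordinate that is not constant on the set, and keep the members with its less frequent value. Each step at least halves the set. So within any nonempty subset of $U$, some member is distinguished from the rest by at most $\log_2|U|$ coordinates. Removing such members one at a time, we list $U$ as $u^1,\dots,u^m$, with sets $Y_j$ of size at most $\log_2|U|$ such that $u^j$ differs on $Y_j$ from every $u^l$ with $l>j$.

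Put a potential on $Y_j$ with value $c_j$ at the pattern of $u^j$, and value 1 elsewhere. At $u^l$, these potentials multiply to

$$c_l\prod_{j>l:\ u^l_{Y_j}=u^j_{Y_j}}c_j.$$

For $l=m,m-1,\dots,1$, choose $c_l>0$ to make this equal to $Q(u^l)$. Each $c_l$ is a product of integer powers of the numbers $Q(u^j)$, with exponents of magnitude at most $2^m$. Multiplying by the indicators of $z_W\in T_W$, for $W\in\mathcal W$, sets the product to zero outside $U$. □

It remains to arrange the hypothesis of Lemma 5. This is where the graph enters. For $X\subseteq V$, let $X^+$ be the union of the neighborhoods that meet $X$. Each player lies in at most $d$ neighborhoods, so $|X^+|\le d^2|X|$.

LEMMA 6. *(Exchange) Let $X$ be the set of coordinates where $a$ and $z$ differ, and let $a'$ agree with $z$ on $X^+$. Let $z'$ equal $a$ on $X$ and $a'$ elsewhere. Then $\phi(a)+\phi(a')=\phi(z)+\phi(z')$.*

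PROOF. On a neighborhood that misses $X$, we have $z=a$ and $z'=a'$. A neighborhood that meets $X$ lies in $X^+$, where $z=a'$ and $z'=a$. Each coordinate of $\phi$ depends on a single neighborhood. □

We now combine the three lemmas. Joint actions far from the support are excluded by Lemma 4. Those near the support are either excluded by a scope $X^+$ or brought into the equilibrium by an exchange. A similar split between large and small sets appears in the work of [Grohe and Marx(2009)] on brambles.

THEOREM 7. *(General Representation Theorem) Let $n$ exceed an absolute constant, and let $k=\lceil d\sqrt{n\ln(7n)}\,\rceil$. For every graphical game with $n$ players and neighborhoods of size at most $d$, and every CE $P$, there is a distribution $Q$ such that:*

1. *$Q$ is a CE;*
2. *$Q\equiv_{EP}P$;*
3. *$Q$ is a Markov network of order at most $k$, with $n^{O(1)}$ scopes and support of size at most $(7n)^5$.*

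*In particular, the table size is $2^{O(d\sqrt{n\log n})}$. Given the game and $P$, both $Q$ and its potentials can be computed in polynomial time.*

PROOF. Let $\mu=\mathbf E_P[\phi]$, $L=\ln(7n)$ and $p=L/k\le\sqrt{L/n}$. For large $n$, we have $n(4p)^{5/2}<1$ and $5\log_2(7n)\le k$. We repeat the following round, which preserves the mean $\mu$.

*Step 1.* Apply Lemma 2 with $F=\phi$ and the equations $\mathbf E[\phi]=\mu$. The support $T$ of the current distribution $P$ now has size at most $6n+1\le e^L$.

*Step 2.* Apply Lemma 4 with $\rho=5$. For each $z$ in the resulting closure, choose $a(z)\in T$ whose set $X_z$ of disagreements with $z$ has size less than $pn$. Add $X_z^+$ to the scopes. Its size is at most $d^2nL/k\le k$. Let $U$ be the closure of $T$ under the enlarged list of scopes.

*Step 3.* If $\phi(U)\subseteq\mathrm{aff}\,\phi(T)$, stop. Otherwise, take $z\in U$ with $\phi(z)\notin\mathrm{aff}\,\phi(T)$, and put $a=a(z)$. Since $X_z^+$ is a scope, some $a'\in T$ agrees with $z$ on it. We have $a'\ne a$ because $X_z$ is nonempty. Let $z'$ be as in Lemma 6, and let $\delta=\min(P(a),P(a'))/2$. Subtract mass $\delta$ from each of $a,a'$, and add mass $\delta$ to each of $z,z'$.

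By Lemma 6, Step 3 preserves the mean. It keeps all of $T$ in the support and adds $z$, so it increases the dimension of $\mathrm{aff}\,\phi(T)$. Step 1 preserves that dimension. We therefore stop after at most $3n$ exchanges.

At that point $|U|\le(7n)^5$, and Lemma 5 gives $Q$. Its additional scopes have size at most $5\log_2(7n)\le k$. Each round takes polynomial time, since Step 1 keeps the bit length bounded in terms of the game and $\mu$. □

### 3.3 A Matching Lower Bound

We construct a game in which one payoff vector determines the entire distribution. Under this distribution every small set of players is sometimes all zero, but the whole population never is.

Fix $0<\varepsilon<1/2$, let $n$ be large, and let $4\le d\le n^{1/2-\varepsilon}$. Set

$$g=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad R=\lceil24\ln n\rceil,\quad h=\Big\lfloor\sqrt{\frac n{9R}}\Big\rfloor,\quad B=gh,\quad m=h^2,\quad \kappa=\varepsilon B\log_2h.$$

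Then $d/4\le g\le h$ and $\kappa=\Omega(\varepsilon d\sqrt{n\log n})$. Write $[B]=\{1,\dots,B\}$. The following lemma is proved in the appendix by a random choice.

LEMMA 8. *For large $n$, there are words $w^1,\dots,w^m\in\{0,1,\dots,B\}^R$ such that:*

1. *any two of them have distinct nonzero letters in some position;*
2. *for every $H\subseteq[R]\times[B]$ with $|H|\le\kappa$, some word $w^j$ satisfies $w^j_\ell\ne c$ for all $(\ell,c)\in H$.*

THEOREM 9. *(Optimality) Fix $0<\varepsilon<1/2$. For all large $n$ and all $4\le d\le n^{1/2-\varepsilon}$, there is a graphical game with $n$ players, neighborhoods of size at most $d$ and payoffs in $\{0,1\}$, and a CE $P$ of that game, such that every Markov network $Q\equiv_{EP}P$ has order greater than $\kappa=\Omega(\varepsilon d\sqrt{n\log n})$. Its table size therefore exceeds $2^\kappa$.*

PROOF. *Constraints.* Introduce Boolean variables $x_j$ for $j\in[m]$, and $y_{\ell,c}$ for $(\ell,c)\in[R]\times[B]$. Split $[B]$ into $h$ blocks of size $g$. Impose two kinds of constraint:

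- $x_j\le y_{\ell,c}$ whenever $w^j_\ell=c\ne0$;
- for each $\ell$ and each pair of distinct blocks, at most one of the $2g$ variables $y_{\ell,c}$ with $c$ in these blocks equals 1.

There are at most $\frac32Rh^2$ constraints, each on at most $2g$ variables. They allow at most one $y_{\ell,c}$ to equal 1 for each $\ell$. By Lemma 8(1), they allow at most one $x_j$ to equal 1.

*Graph.* Represent a variable that occurs in $t$ constraints by a path of $2+\lfloor t/g\rfloor$ players, its *copies*. Represent each constraint by a *checker*, joined to one copy of each of its variables, so that no copy is joined to more than $g$ checkers. All degrees are at most $\max(2g,g+2)\le d-1$. There are $m+RB\le2Rh^2$ variables, so the number of players is at most

$$4Rh^2+3Rh^2+\tfrac32Rh^2\le n.$$

Pad to $n$ players with isolated checkers whose constraints are always true.

*Payoffs.* A checker receives 1 if it plays 0 and the adjacent copies satisfy its constraint. A copy other than the first on its path receives 1 if it matches its predecessor. The first copy receives 1 if the second copy plays 1. All other payoffs are 0.

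*Equilibrium.* Let $a^j$ be the joint action in which the copies of $x_j$ play 1, the copies of each $y_{\ell,c}$ with $c=w^j_\ell\ne0$ play 1, and everyone else plays 0. First copies cannot affect their own payoffs, and all other players receive 1. So each $a^j$ is a pure Nash equilibrium, and the uniform distribution $P$ on $a^1,\dots,a^m$ is a CE.

*Uniqueness.* Let $Q\equiv_{EP}P$. All players except first copies have expected payoff 1. Under $Q$, therefore, almost surely the checkers play 0, the copies of each variable agree, and all constraints hold. The payoffs of the first copies then show that each variable has the same mean under $Q$ as under $P$.

The events $x_j=1$ are disjoint and each has probability $1/m$, so exactly one of them occurs, with a uniformly distributed index $j$. When $x_j=1$, the constraints force $a\ge a^j$ coordinatewise. Since all coordinate means agree with those of $P$, equality holds almost surely. Thus $Q=P$.

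*Order.* Let $W$ be any set of at most $\kappa$ players. For each copy of $y_{\ell,c}$ in $W$, put $(\ell,c)$ into $H$. For each copy of $x_j$ in $W$, put into $H$ one pair $(\ell,w^j_\ell)$ with $w^j_\ell\ne0$, which exists by Lemma 8(1). Lemma 8(2) gives a word avoiding $H$, and the corresponding joint action is zero on $W$.

So if all scopes had size at most $\kappa$, Lemma 1 would put the all-zero joint action in the support of $P$. This is a contradiction. □

## 4. LOW-ORDER CORRELATED EQUILIBRIA: ALGORITHMS

Theorem 9 applies when the payoffs are prescribed. If any CE will do, much lower order can be achieved efficiently. The plan is to find a CE for which the hypothesis of Lemma 5 holds without any exchanges.

For $I\subseteq V$, let $\mathcal S_I$ consist of the subsets of $I$, including $\emptyset$, that lie in some neighborhood. For $a\in\{0,1\}^I$, let

$$\Phi_I(a)=\Big(\prod_{j\in S}a_j\Big)_{S\in\mathcal S_I}.$$

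This vector has no more coordinates than the game has payoff entries. Every function of $a_{N(i)\cap I}$ is a linear function of it. For $T\subseteq\{0,1\}^I$, let $\mathrm{Box}(T)$ be the smallest product set containing $T$. It is the closure of $T$ under singleton scopes.

DEFINITION 3. *Let $P$ be a distribution on $\{0,1\}^I$ with support $T$.*

1. *$P$ is* spanning *if $\Phi_I(\mathrm{Box}(T))\subseteq\mathrm{span}\,\Phi_I(T)$.*
2. *$P$ is* self-enforcing *if $\mathbf E_{a\sim P}[r_{i,s}(a,y)]\ge0$ for all $i\in I$, $s\in\{0,1\}$ and $y\in\{0,1\}^{V\setminus I}$.*

Because $\Phi_I$ has a constant coordinate, the span in (1) may be replaced by the affine hull. In (2), only the values of $y$ on $N(i)$ matter. Condition (2) is thus a system of polynomially many linear inequalities in $\mathbf E_P[\Phi_I]$, with coefficients of bit length polynomial in the size of the game. For $I=V$, it says that $P$ is a CE.

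LEMMA 10. *A distribution on the action of one player is spanning. The product of spanning distributions on disjoint sets $I$ and $J$ is spanning.*

PROOF. For one player, the support is its own box. For a product, $\mathrm{Box}(T\times T')=\mathrm{Box}(T)\times\mathrm{Box}(T')$, and $\Phi_{I\cup J}(a,a')$ is a bilinear function of $\Phi_I(a)$ and $\Phi_J(a')$. □

The next lemma is an algorithmic relative of dual reduction [Myerson(1997)]. It uses the product distribution of [Papadimitriou and Roughgarden(2008)] and the pure-action cuts of [Jiang and Leyton-Brown(2015)]. What we add is a local test that either makes the cut strict or finds a self-enforcing group.

LEMMA 11. *For any graphical game, we can find in polynomial time either a strict CE, or a self-enforcing product distribution on a nonempty set of players.*

PROOF. Let $r=(r_{i,s})$. Consider the vectors $\lambda$ in the probability simplex of $\mathbb R^{2n}$ that satisfy $\lambda\cdot r(a)\le0$ for all $a$. We use the following form of the ellipsoid method [Grötschel et al.(1988), Chapter 6]. Given a separation oracle for a rational linear system, it either queries a feasible point or collects from the oracle a subsystem with no solution. Its running time and query lengths are polynomial in the dimension and in the bit length of one inequality.

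Queries outside the simplex are separated directly. For $\lambda$ in the simplex, put $\omega_i=\lambda_{i,0}+\lambda_{i,1}$ and $K=\{i:\omega_i>0\}$, and put $\xi_i=\lambda_{i,0}/\omega_i$ for $i\in K$. Then $K\neq\emptyset$, and

$$\lambda\cdot r(a)=\sum_{i\in K}\omega_i(a_i-\xi_i)\gamma_i(a).\tag{1}$$

Let $\pi$ be the product distribution on $K$ with means $\xi_i$. If $\pi$ is self-enforcing, return it.

Otherwise, write $\bar\gamma_i(y)=\mathbf E_{a\sim\pi}[\gamma_i(a,y)]$. We have found $i\in K$ and $y$ with $\xi_i\bar\gamma_i(y)<0$ or $(\xi_i-1)\bar\gamma_i(y)<0$. Equivalently, $(t-\xi_i)\bar\gamma_i(y)>0$ for some $t\in\{0,1\}$.

Let $i$ play $t$, let the rest of $K$ follow $\pi$, and let the others play $y$. Term $i$ of (1) has positive mean. Each other term $j$ has mean zero, because $a_j$ has mean $\xi_j$ and is independent of $\gamma_j$. Now fix the random actions one at a time without decreasing the conditional expectation of (1). This yields an $a$ with $\lambda\cdot r(a)>0$, which is a violated inequality.

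If no product distribution is ever returned, we end with a polynomial-size set $A$ such that $\max_{a\in A}\lambda\cdot r(a)>0$ for every $\lambda$ in the simplex. By the minimax theorem, some distribution on $A$ gives every $r_{i,s}$ positive mean. Linear programming finds it. □

Simply iterating Lemma 11 could make the bit length of the probabilities grow at every stage. We prevent this by compressing against the inequalities of the original game.

LEMMA 12. *A spanning CE of any graphical game can be computed in polynomial time.*

PROOF. We maintain a set $I$, initially empty, and a spanning, self-enforcing distribution $P_I$ on it. The description of $P_I$ will be bounded by one fixed polynomial in the size of the game.

While $J=V\setminus I$ is nonempty, average the payoffs of the players in $J$ over $P_I$. This gives a graphical game on $J$, to which we apply Lemma 11. Observe that if $P'$ is self-enforcing on $K\subseteq J$ in this residual game, then $P_I\times P'$ is self-enforcing on $I\cup K$ in the original game. For players in $K$ this is the definition. For players in $I$, it follows by averaging their inequalities over $P'$.

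*A strict CE is returned.* Mix it with the uniform distribution on the indicator vectors of the sets in $\mathcal S_J$, using a positive weight small enough to preserve strictness. Under $\Phi_J$, these indicator vectors form a triangular matrix with unit diagonal, so the mixture is spanning. By Lemma 10, its product with $P_I$ is a spanning CE, and we are done.

*A product distribution $\pi$ on $K$ is returned.* Adjoin the players of $K$ one at a time, each acting independently with its mean under $\pi$. After each addition, apply Lemma 2 with $F=\Phi$ on the current players and with equations that preserve the mean of $\Phi$. (This incremental compression follows [Koller and Megiddo(1994)].) By Lemmas 2 and 10, the distribution stays spanning. By induction, the mean of each monomial equals its mean under $P_I\times\pi$, which has polynomial bit length. The final distribution on $I\cup K$ is therefore self-enforcing, and it is found in polynomial time.

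Apply Lemma 2 once more with $F=\Phi_{I\cup K}$, this time imposing only the self-enforcement inequalities of the original game. The result is spanning and self-enforcing, and its description is bounded by a polynomial that does not depend on the stage. Replace $I$ by $I\cup K$. There are at most $n$ stages. □

THEOREM 13. *(General Graph Algorithm) For any graphical game with $n$ players and description length $\sigma$, we can compute:*

1. *for any fixed $\varepsilon>0$, an exact CE and its potentials as a Markov network of order $O(n^\varepsilon)$, in time $\sigma^{O(1)}$;*
2. *an exact CE and its potentials as a Markov network of order $O(\log^2n)$ and table size $n^{O(\log n)}$, in time $\sigma^{O(1)}n^{O(\log n)}$;*
3. *the neighborhood marginals of an exact CE that is a local Markov network, in time $\sigma^{O(1)}$.*

PROOF. Let $P$ be the CE of Lemma 12, with support $T$, and let $C=\mathrm{Box}(T)$. Since $\phi$ is linear in $\Phi_V$, we have $\phi(C)\subseteq\mathrm{aff}\,\phi(T)$.

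For (1) and (2), we may assume $n$ is large. Compress $P$ with $F=\phi$, preserving the mean, to a support $T'$ of size at most $7n$. Apply Lemma 4 to $T'$ with $L=\ln(7n)$, and add all singleton scopes. The closure $U$ lies in $C$, so $\phi(U)\subseteq\mathrm{aff}\,\phi(T')$. Lemma 5 gives a CE of order at most $\max(k,\rho\log_2(7n))$, in time $\sigma^{O(1)}n^{O(\rho)}$.

For (1), take $k=\lceil n^\varepsilon\rceil$ and a fixed odd $\rho\ge3/\varepsilon$. For (2), take $k=\lceil8L\rceil$ and the least odd $\rho>2\log_2n$. In both cases $n(4L/k)^{\rho/2}<1$, as Lemma 4 requires.

For (3), output the neighborhood marginals of $P$. By Lemma 5 with singleton scopes and $F=\Phi_V$, some distribution with support exactly $C$ has these marginals. Let $Q^*$ maximize entropy among distributions on $C$ with these marginals. It is positive on $C$, since otherwise a small step toward a positive feasible distribution would increase the entropy. The Lagrange conditions therefore apply, and $\log Q^*$ is a linear function of $\Phi_V$ on $C$. The indicator of $C$ is a product of single-player potentials, so $Q^*$ is local. It is a CE because it has the neighborhood marginals of $P$. □

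The last paragraph is the maximum entropy argument of [Kakade et al.(2003)]. Lemma 12 supplies an equilibrium to which it validly applies.

## 5. DISCUSSION AND EXTENSIONS

Theorem 7 can preserve all neighborhood marginals. Replace $\phi$ by the indicators of all neighborhood settings, and take $L=\ln(2n2^d+1)$ and $k=\lceil d\sqrt{nL}\rceil$. Since $L\le d\ln(5n)$, the two inequalities at the start of the proof still hold, and the order becomes $O(d\sqrt{n(d+\log n)})$.

Our lower bounds concern exact representation by potentials on the players' actions, which is the setting of the original theorem. They do not cover networks with hidden variables, or approximation. Indeed, suppose payoffs lie in $[0,1]$, mix a CE with weight $\delta$ of the uniform distribution, and then maximize entropy subject to the neighborhood marginals. This gives a local network whose payoffs and incentive constraints are off by at most $\delta$.

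Unlike the tree algorithm of Kakade et al., Theorem 13 does not optimize an objective. Maximizing welfare over CE is NP-hard on general graphs, though tractable for bounded treewidth [Papadimitriou and Roughgarden(2008)] [Jiang and Leyton-Brown(2011)]. Also, part (3) computes the marginals of a local network but not its potentials. We leave open whether an exact CE with polynomial table size can be computed, potentials included, in polynomial time on every graph.

## 7. APPENDIX

**Proof of Lemma 2:** Let $t\le D$ be the dimension of $\mathrm{aff}\,F(T)$. Choose $T_0\subseteq T$ of size $t+1$ whose image has the same affine hull. Consider mixtures of the uniform distribution on $T_0$ and the point masses on $T$. The mixture weights whose mean satisfies the system form a polytope. Maximize the weight of the uniform component over this polytope, and take an optimal vertex.

The optimum is positive because $P$ is positive on $T_0$. So the resulting support contains $T_0$, and the affine hull is preserved.

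The components with positive weight have affinely independent $F$-means. Otherwise we could perturb their weights in both directions without changing the overall mean, which is impossible at a vertex. There are thus at most $t+1$ such components, and the support has size at most $(t+1)+t$.

Finally, the positive weights solve a nonsingular system of at most $t+1$ tight constraints. Cramer's rule gives the bound on their bit length. □

**Proof of Lemma 8:** Choose all letters independently. Each letter is 0 with probability $1/2$, and is otherwise uniform on $[B]$.

Two words have distinct nonzero letters in a given position with probability $\frac14(1-1/B)\ge\frac18$. So property (1) fails with probability at most $m^2e^{-R/8}\le1/n$.

For property (2), fix $H$ with $|H|\le\kappa$, and let $t_\ell$ count its pairs in position $\ell$. Since $1-x/2\ge2^{-x}$ on $[0,1]$, a word avoids $H$ with probability

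$$\prod_{\ell=1}^R\Big(1-\frac{t_\ell}{2B}\Big)\ge2^{-|H|/B}\ge h^{-\varepsilon}.$$

There are $h^2$ independent words and at most $2^{RB}$ choices of $H$. Property (2) therefore fails with probability at most $2^{RB}\exp(-h^{2-\varepsilon})$. Since $g\le n^{1/2-\varepsilon}$ and $h=n^{1/2-o(1)}$,

$$\frac{RB}{h^{2-\varepsilon}}=\frac{Rg}{h^{1-\varepsilon}}\le n^{-\varepsilon/2+o(1)}.$$

This failure probability also tends to zero, uniformly in $d$. For large $n$, both properties hold with positive probability. □
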